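# Optimal Hamiltonian Learning under Stochastic Parameter Evolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koor and Rebentrost studied how to learn the initial coefficients of a low-intersection Hamiltonian whose coefficients follow a stochastic differential equation. For zero drift, constant diffusion and known interaction terms, they reach precision $\varepsilon$ in an evolution time that is exponential in $\varepsilon^{-3}$ at fixed noise strength. We determine the optimal time up to a constant factor, allowing the interaction terms and the state-dependent drift and diffusion all to be unknown. On $n$ qubits, with failure probability $\eta$, diffusion strength $\sigma$ and drift bound $F_{\max}$, it is
$$\Theta\!\left(\Big(\frac1\varepsilon+\frac{\sigma^{2/3}}{\varepsilon^2}+\frac{F_{\max}}{\varepsilon^3}\Big)\log\frac n\eta\right).$$
The protocol uses only single-qubit operations, while the lower bound allows ancillas and arbitrary adaptive control. We also find the optimal time when coherence can be kept across $r$ independent noise trajectories, and when the noise is a fractional Brownian motion.

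## 1 Introduction

A static low-intersection Hamiltonian can be learned in total evolution time proportional to $1/\varepsilon$, the Heisenberg limit [HTFS23, BLMT24]. The protocols that achieve this rely on long coherent evolutions, during which the couplings of a real device may wander. Koor and Rebentrost [KR26] model this by a *stochastically evolving Hamiltonian* (SEH),
$$H(s)=\sum_{P\in\mathcal P}\delta_P(s)P,\qquad d\boldsymbol\delta(s)=\boldsymbol F(\boldsymbol\delta(s),s)\,ds+\boldsymbol G(\boldsymbol\delta(s),s)\,d\boldsymbol W(s),\tag{1.1}$$
where $\boldsymbol W$ is a $\chi$-dimensional Wiener process. The task is to learn $\boldsymbol\delta_0=\boldsymbol\delta(0)$.

Their main theorem [KR26, Result 5.1] treats known $k$-local terms, $\boldsymbol F=0$, and a constant $\boldsymbol G$ with entries in $[0,G_{\max}]$. With logarithmic factors suppressed, its total evolution time is
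$$O\!\left(\frac1\varepsilon\exp\frac{4\cdot2^{k+1}\chi G_{\max}^2}{3\varepsilon^3}\right).\tag{1.2}$$
No lower bound is given there, and we know of no later improvement. This paper proves matching upper and lower bounds for the general equation (1.1) with bounded drift and diffusion.

### 1.1 Setting and main results

> **Problem 1.1.** Consider (1.1), where $\mathcal P$ is a set of $m$ non-identity Pauli strings on $n$ qubits. Each string has weight at most $k$, and each qubit is acted on by at most $d$ strings, for known constants $k,d$. All of $\mathcal P,\boldsymbol\delta_0,\boldsymbol F,\boldsymbol G$ are unknown, subject to the known bounds
> $$|\delta_{P0}|\le\delta_{\max},\qquad |F_P|\le F_{\max},\qquad \sum_jG_{Pj}^2\le\sigma^2 .$$
> **Goal.** With probability at least $1-\eta$, estimate every $\delta_{P0}$ within $\varepsilon$. Strings outside $\mathcal P$ have coefficient zero.

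A *run* is one trajectory of (1.1), started afresh from $\boldsymbol\delta_0$. A protocol is *$r$-coherent* if it can keep quantum information across $r$ runs (Definition 2.1). The setting of [KR26] is $r=1$, and its instances satisfy our bounds with $\sigma^2=\chi G_{\max}^2$. Our results are as follows.

1. **The optimal time** (Result 6.4). Problem 1.1 has worst-case total evolution time
$$T=\Theta\!\left(\Big(\frac1\varepsilon+\frac{(\sigma/r)^{2/3}}{\varepsilon^2}+\frac{F_{\max}}{r\varepsilon^3}\Big)\log\frac n\eta\right).\tag{1.3}$$
The lower bound holds even if the learner is told $\mathcal P$, $\boldsymbol F$ and $\boldsymbol G$.

2. **The Heisenberg regime.** By (1.3), time $O(\varepsilon^{-1}\log(n/\eta))$ is possible if and only if $\sigma\lesssim r\varepsilon^{3/2}$ and $F_{\max}\lesssim r\varepsilon^2$. A large enough $r$ therefore restores the Heisenberg limit at every noise strength.

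3. **Other driving processes.** The upper bound needs only a fourth-moment condition on the coefficients (Result 5.1). It is also optimal for fractional Brownian motion of every Hurst index (Result 6.5).

| | [KR26, Result 5.1] | This paper, $r=1$ |
|---|---|---|
| Interaction terms | known | unknown |
| Drift and diffusion | zero and constant | bounded, state-dependent |
| Overhead over $1/\varepsilon$ at zero drift, up to logarithms | $\exp(O(\chi G_{\max}^2/\varepsilon^3))$ | $1+(\sigma^2/\varepsilon^3)^{1/3}$ |
| Lower bound | none | matching, including the logarithm |

Two ideas carry the proofs. For the upper bound, non-Gaussian noise biases a Ramsey experiment, and we cancel the bias at constant overhead with an identity that holds on each trajectory (Lemma 3.2). For the lower bound, we continue a square root of the likelihood to complex parameter values, bound its growth there, and apply an uncertainty principle.

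### 1.2 Discussion and outlook

Structure learning and fractional noise are two of the directions proposed in [KR26, Section 1.2]. Our results settle both for the class of low-intersection Hamiltonians. Three questions remain.

1. **Correlated noise.** Formula (1.3) is a worst case over $\boldsymbol G$. What is the optimal time for a particular low-rank $\boldsymbol G$, where some qubits could monitor the noise on others?
2. **Growing locality.** Our constants are exponential in $k$, and we have not optimized them.
3. **Slow control.** Like [KR26], we treat control operations as instantaneous. A minimum spacing between operations may change the rates.

## 2 Stochastically Evolving Hamiltonians and Learning Protocols

For a random variable $Z$ we write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Implicit constants depend only on $k,d$ unless stated otherwise. As in [KR26], we assume that (1.1) has a unique solution.

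**Definition 2.1.** An *$r$-coherent protocol* is a finite adaptive sequence of experiments. Each experiment starts from a pure state of the system and a finite-dimensional ancilla. It receives $r$ fresh independent runs, each with a clock set to zero. It then follows a finite decision tree with two kinds of steps:

- Apply any quantum instrument with finitely many outcomes to the system and ancilla.
- Choose a run and a duration, evolve the system under that run's $H(s)$ from its current clock value, and advance that clock.

All choices may depend on all earlier outcomes. Only classical information passes between experiments. The *total evolution time* $T$ is the largest sum of durations along any branch.

This definition includes $r$ entangled copies of the device, with their times added. It also includes one device whose noise is restarted while its qubits stay coherent.

**Remark 2.2 (Earlier work).** We build on the following results and ideas.

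1. For one qubit and constant diffusion, [KR26] already give a Ramsey protocol with $\varepsilon^{-2}$ scaling. Riberi, Paz-Silva and Viola [RPV26] optimize the Fisher information under Gaussian dephasing. For Brownian noise without intermediate control, their formulas give the interrogation time $\sigma^{-2/3}$ and hence the one-parameter rate $\sigma^{2/3}\varepsilon^{-2}$. Their bounds with control concern stationary noise.
2. The gain from many short, independent exposures is the Zeno effect in metrology [MBF11, CHP12]. Absorbing part of a signal into the noise to prove a lower bound appears in [EDZM12, GKKD25]. Band-limited functions are used for phase-estimation bounds in [IH09, GDWB20].
3. Our coarse search is a form of robust phase estimation [KLY15]. Sampling a random level of a telescoping sum is a standard debiasing device [RG15]. Correlations between successive Ramsey outcomes are used to characterize noise in [JYM26].
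4. Hamiltonian reshaping and its local error analysis come from [HTFS23], which uses qDRIFT [Cam19]. Reshaping in random Pauli bases followed by sparse recovery comes from [MFPT24]. Our decoder halves the error and then thresholds, in the spirit of [BLMT24]. These learning results concern static Hamiltonians. Deterministic time dependence is treated in [FMRW25].

## 3 Single-qubit Sensing under General Stochastic Evolution

Let $H(s)=\delta(s)Z$, where $\delta$ is any measurable process with locally bounded paths and a deterministic initial value satisfying $|\delta_0|\le\delta_{\max}$. For a chosen run length $t$, we estimate
$$\bar\delta=\frac1t\int_0^t\mathbb E\delta(s)\,ds .$$
Put $\delta_+=\delta_{\max}+1/(\sqrt r\,t)$. In Sections 3–5 we take $r$ to be a power of two. Rounding $r$ down preserves the hypotheses and costs a constant factor.

A *window* is either an interval in one run, or the concatenation of the intervals $[0,t]$ of at most $r$ runs. Given a reference value $a$, the *phase* of a window is $x=2\int(\delta(s)-a)\,ds$, integrated over the window.

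Prepare $|+\rangle$, evolve through the window, undo the known rotation due to $a$, and measure $X$ or $Y$. We call the outcome a *cosine shot* $C$ or a *sine shot* $S$. Both take values $\pm1$. Given the trajectories, their means are $\cos x$ and $\sin x$, and shots on disjoint windows are independent.

**Algorithm 1 (Debiased frequency estimation).** The inputs are $t,r,\delta_{\max}$, a precision $\varepsilon$ and a failure probability $\alpha$. Set $M=\lceil18/(\alpha r^2t^2\varepsilon^2)\rceil$, and choose $J\ge1$ with $4^{-J}\le1/(r\sqrt M)$.

1. *Coarse search.* Set $a=0$ and $t_j=2^{-j}rt$. Choose $j_0\ge0$ with $t_{j_0}\delta_+\le1/8$. For $j=j_0,\dots,0$, take the mean $\hat S$ of $\lceil512\ln(2^{j+3}/\alpha)\rceil$ independent sine shots of length $t_j$, and update $a\leftarrow a+\hat S/(2t_j)$. The window is $[0,t_j]$ in one run if $t_j\le t$, and consists of $t_j/t$ runs otherwise.
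2. *Main estimate.* Take $M$ independent shots of each kind on windows of $r$ runs, with means $\hat C,\hat S$. Let $\hat w$ be the point nearest to $\hat C+i\hat S$ in the disc $|w-1|\le1/2$.
3. *Correction.* Let $\hat R$ be the mean of $rM$ independent copies of the following variable $R$.
   - Choose $j\in\{1,\dots,J\}$ with probability $p_j=\frac12(2/3)^j$. With the remaining probability set $R=0$.
   - Divide $[0,t]$ in a single run into $2^j$ equal windows, grouped into consecutive pairs.
   - Toss one fair coin to decide whether the first or the second window of each pair gets a sine shot. The other gets a cosine shot.
   - Set $R=\frac2{p_j}\sum_{\rm pairs}S(1-C)$.
4. Return $a+(\operatorname{Im}\hat w^{1/r}+\hat R)/(2t)$, using the principal root.

The schedule of windows does not depend on the measurement outcomes. This will let many qubits execute the algorithm simultaneously.

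**Result 3.1.** *Suppose that $rt\varepsilon\le1$ and*
$$\sup_{s\le t}\|\delta(s)-\delta_0\|_4\le\frac1{400\sqrt r\,t}.$$
*Then Algorithm 1 estimates $\bar\delta$ within $\varepsilon$ with probability at least $1-\alpha$, in total evolution time $O_\alpha(1/(rt\varepsilon^2))$.*

**Analysis of Algorithm 1.** The hypothesis also bounds $|\bar\delta-\delta_0|$ by $1/(400\sqrt r\,t)$. Hence $|\bar\delta|\le\delta_+$ and
$$\|2t(\delta(s)-\bar\delta)\|_4\le\frac1{100\sqrt r}\qquad(s\le t).\tag{3.1}$$

*Step 1.* We maintain the invariant $2t_j|\bar\delta-a|\le1/4$ before iteration $j$. It holds for $j=j_0$.

Write the phase as $x=x_0+\zeta$, where $x_0=2t_j(\bar\delta-a)$. If $t_j\le t$, then (3.1) gives $\|\zeta\|_2\le1/100$. Otherwise $\zeta$ is a sum of at most $r$ independent centred variables, each of $L^2$ norm at most $1/(100\sqrt r)$, and the same bound holds. Therefore
$$|\mathbb E\sin x-x_0|\le\frac1{100}+\frac{(1/4)^3}6<\frac1{16}.$$
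By Hoeffding's inequality, $|\hat S-\mathbb E\sin x|\le1/16$ except with probability $\alpha2^{-j-2}$. The updated $a$ then satisfies $2t_j|\bar\delta-a|\le1/8$, which is the invariant for the next iteration.

With probability at least $1-\alpha/2$, the search ends with $2rt|\bar\delta-a|\le1/8$. Fix such an $a$, and let $\phi$ be the phase of $[0,t]$ in one run. By (3.1),
$$\mathbb E\phi=2t(\bar\delta-a),\qquad|\mathbb E\phi|\le\frac1{8r},\qquad\sup_{s\le t}\|2t(\delta(s)-a)\|_4\le\kappa:=\frac1{4\sqrt r}.$$

*Step 2.* Let $z=\mathbb Ee^{i\phi}$. Then $|z-1|\le|\mathbb E\phi|+\kappa^2/2<1/(6r)$. It follows that $|z^r-1|\le e^{1/6}-1<1/2$ and $|\arg z|<\pi/r$. So $z^r$ lies in the disc, and its principal $r$th root is $z$.

Since the runs are independent, $\hat C+i\hat S$ has mean $z^r$ and variance at most $2/M$. Projection onto the disc does not increase the error, and $w\mapsto w^{1/r}$ is $(2/r)$-Lipschitz there. Thus
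$$\|\operatorname{Im}\hat w^{1/r}-\mathbb E\sin\phi\|_2\le\frac3{r\sqrt M}.$$

*Step 3.* Lemma 3.2 below gives
$$\|\hat R-\mathbb E(\phi-\sin\phi)\|_2\le\sqrt{\frac{24\kappa^2}{rM}}+4^{-J}\le\frac3{r\sqrt M}.$$

The output therefore has root-mean-square error at most $3/(rt\sqrt M)$. By Markov's inequality, its error exceeds $\varepsilon$ with probability at most $\alpha/2$.

Step 1 takes time $O_\alpha(rt\sum_j(j+1)2^{-j})=O_\alpha(rt)$. Steps 2 and 3 take at most $3Mrt$. Both are $O_\alpha(1/(rt\varepsilon^2))$, because $rt\varepsilon\le1$. ∎

**Lemma 3.2.** *If $\|2t(\delta(s)-a)\|_4\le\kappa\le1$ for all $s\le t$, then*
$$|\mathbb ER-\mathbb E(\phi-\sin\phi)|\le4^{-J},\qquad\mathbb ER^2\le24\kappa^2 .$$

*Proof.* The $2^j$ phases at level $j$ sum to $\phi$, and each has $L^4$ norm at most $\kappa2^{-j}$. Let $s_j$ be the sum of their sines, so that $s_0=\sin\phi$. Two paired windows with phases $x,x'$ form one window of level $j-1$, and
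$$\sin x+\sin x'-\sin(x+x')=\sin x\,(1-\cos x')+\sin x'\,(1-\cos x).$$
Put $V_j=\sum_{\rm pairs}S(1-C)$. Averaging over the coin and the shots shows that $2V_j$ has mean $s_j-s_{j-1}$ given the trajectory. Hence $\mathbb ER=\mathbb E(s_J-\sin\phi)$. The first claim now follows from
$$\mathbb E|\phi-s_J|\le2^J(\kappa2^{-J})^3/6\le4^{-J}.$$

For the second claim, condition on the trajectory and the coin. Let $x'$ denote the phase of the cosine window in each pair. The summands of $V_j$ are independent. Each has second moment $2(1-\cos x')\le x'^2$, and its mean has modulus at most $x'^2/2$. Consequently
$$\mathbb EV_j^2\le\mathbb E\sum_{\rm pairs}x'^2+\frac14\,\mathbb E\Big(\sum_{\rm pairs}x'^2\Big)^2\le\frac{\kappa^22^{-j}}2+\frac{\kappa^44^{-j}}{16}\le\kappa^22^{-j}.$$
Finally, $\mathbb ER^2=\sum_j4\,\mathbb EV_j^2/p_j\le8\kappa^2\sum_{j\ge1}(3/4)^j=24\kappa^2$. ∎

**Remark 3.3.** If $\delta$ is Gaussian, then $\arg z^r=r\,\mathbb E\phi$. Since $\arg$ is 2-Lipschitz on the disc, one may omit Step 3 and return $a+\arg(\hat w)/(2rt)$ with the same guarantee. For the instances covered by (1.2), our protocol thus needs no measurement or reset in the middle of a run.

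## 4 Hamiltonian Reshaping under Stochastic Evolution

Fix a Pauli operator $b_q\in\{X,Y,Z\}$ on each qubit $q$. Say that $P$ *matches* $b$ if $P_q=b_q$ throughout its support.

Divide a window into slices of length at most $\Delta$. Before and after each slice, apply the pulse $Q=\prod_{q\in I}b_q$, where $I$ is a uniformly random set of qubits drawn afresh for that slice. Then
$$\mathbb E_Q[QH(s)Q]=\widetilde H(s):=\sum_{P\text{ matches }b}\delta_P(s)P,$$
and all terms of $\widetilde H$ commute.

We need an error bound that is independent of $n$. Let $N_q$ consist of $q$ and the supports of the terms acting on $q$. Let $N_q'$ consist of $N_q$ and the supports of the terms meeting $N_q$. Define
$$\Lambda_q(s)=\sum_{P\in\mathcal P:\ P\text{ meets }N_q'}|\delta_P(s)|.$$
This sum has at most $2k^2d^3$ terms.

**Result 4.1.** *Fix the trajectories and an initial state. Let $O$ be an observable on qubit $q$ with $\|O\|\le1$. Its expectation after the pulsed evolution, averaged over the pulses, differs from its expectation after evolution under $\widetilde H$ by at most*
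$$4\Delta\int_{\rm window}\Lambda_q(s)^2\,ds .$$

*Proof.* Let $O'$ be supported in $N_q$ with $\|O'\|\le1$. Let $U(s)$ be the propagator of $H$ from the start of a slice $[s_0,s_1]$. Integrating the Heisenberg equation twice gives
$$U(s_1)^\dagger O'U(s_1)=O'+i\int_{s_0}^{s_1}[H(s),O']\,ds-\iint_{s_0<s'<s<s_1}U(s')^\dagger[H(s'),[H(s),O']]U(s')\,ds'ds .$$
The double commutator has norm at most $4\Lambda_q(s')\Lambda_q(s)$. The last term therefore has norm at most $2(\int\Lambda_q)^2\le2\Delta\int\Lambda_q^2$, with integrals over the slice.

The same remainder bound holds for $QHQ$ and for $\widetilde H$, whose first-order terms agree after averaging over $Q$. So the averaged Heisenberg map $\mathcal A_l$ of slice $l$ and the ideal map $\mathcal B_l$ differ on $O'$ by at most $4\Delta\int\Lambda_q^2$. For $K$ slices,
$$\mathcal A_1\cdots\mathcal A_K(O)-\mathcal B_1\cdots\mathcal B_K(O)=\sum_l\mathcal A_1\cdots\mathcal A_{l-1}(\mathcal A_l-\mathcal B_l)\mathcal B_{l+1}\cdots\mathcal B_K(O).$$
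Because the terms of $\widetilde H$ commute, $\mathcal B_{l+1}\cdots\mathcal B_K(O)$ is supported in $N_q$. All the maps are contractions, so summing over the slices proves the claim. ∎

## 5 Structure and Coefficient Learning under Stochastic Evolution

Write $\bar\delta_P(t)=t^{-1}\int_0^t\mathbb E\delta_P(s)\,ds$. The next result does not assume an SDE, and it allows arbitrary correlations between the coefficients.

**Result 5.1.** *Let $\mathcal P$ and $\boldsymbol\delta_0$ be as in Problem 1.1, and let $\boldsymbol\delta$ be any measurable process with locally bounded paths. Suppose that*
$$rt\varepsilon\le1,\qquad\max_P\sup_{s\le t}\|\delta_P(s)-\delta_{P0}\|_4\le\frac1{400\,d\sqrt r\,t}.\tag{5.1}$$
*Then an $r$-coherent protocol estimates all $\bar\delta_P(t)$ within $\varepsilon$, with probability at least $1-\eta$, in total evolution time*
$$O\!\left(\frac{\log(n/\eta)}{rt\varepsilon^2}\right).$$
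*It uses only product-state preparations, Pauli pulses and single-qubit measurements.*

*Proof.* Set
$$\alpha=\frac1{96\,d\,3^k},\qquad p=\frac\alpha{kd},\qquad\varepsilon'=\frac{p\,\varepsilon}{12\cdot3^k}.$$
The protocol has $N=O(\log(n/\eta))$ independent rounds.

**Step 1: One round.** Independently for each qubit $q$, draw a uniform basis $b_q$ and a uniform sign $z_q$, and declare $q$ a *probe* with probability $p$.

Each probe executes Algorithm 1 with $b_q$ in place of $Z$, range $d\delta_{\max}$, precision $\varepsilon'$ and failure probability $\alpha$. All probes share one schedule of windows. At the start of each window, every non-probe is prepared in the eigenstate of $b_q$ with eigenvalue $z_q$. The pulses of Section 4 are applied throughout. The round takes time at most $T_1=O(1/(rt\varepsilon^2))$.

Fix a qubit $q$. For every string $P$ of weight $|P|\le k$ that acts on $q$, define
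$$f_P=\mathbf 1[P\text{ matches }b]\prod_{q'\in\operatorname{supp}P\setminus\{q\}}z_{q'},\qquad\beta_P=\bar\delta_P(t).$$
At most $d$ of the $\beta_P$ are nonzero. Call the round *bad* if $q$ is a probe and its output $y$ satisfies $|y-\sum_Pf_P\beta_P|>\varepsilon'$.

**Step 2: Bad rounds are rare.** Suppose $q$ is a probe. Except with probability $kdp=\alpha$, it is the only probe in $N_q$. In that case, under $\widetilde H$, it evolves with the single-qubit Hamiltonian $(\sum_Pf_P\delta_P(s))\,b_q$. By (5.1) this coefficient satisfies the hypothesis of Result 3.1. The ideal execution therefore fails with probability at most $\alpha$.

To compare the actual execution with the ideal one, condition on the trajectories and the schedule. Each window starts from a fresh product state and uses fresh pulses. Given the earlier outcomes of $q$, Result 4.1 therefore bounds the change in the mean of its next outcome. Couple the two executions shot by shot and then average. They disagree with probability at most
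$$2\Delta\,T_1\sup_{s\le t}\mathbb E\Lambda_q(s)^2\le2\Delta\,T_1(2k^2d^3\delta_+)^2 .$$
We choose $\Delta$, independently of $n$, to make this at most $\alpha$. A round is then bad with probability at most $3\alpha p$.

**Step 3: Concentration.** Let $u_P=3^{|P|}p^{-1}\mathbf 1[q\text{ is a probe}]\,f_P$. We have $\mathbb E[u_Pf_{P'}]=\mathbf 1[P=P']$, for the following reasons. If the supports differ, some sign averages to zero. Distinct strings with the same support cannot both match $b$. Finally, $P$ matches $b$ with probability $3^{-|P|}$.

Write $\langle\cdot\rangle$ for the average over the rounds. There are at most $n(4n)^{2k}$ triples $(q,P,P')$, and $|u_P|\le3^k/p$. By Hoeffding's inequality, $N=O(\log(n/\eta))$ rounds ensure that, with probability at least $1-\eta$,
$$\big|\langle u_Pf_{P'}\rangle-\mathbf 1[P=P']\big|\le\frac1{12d},\qquad\langle\mathbf 1_{\rm bad}\rangle\le4\alpha p\tag{5.2}$$
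for all $q,P,P'$. The rest of the argument is deterministic on this event.

**Step 4: Decoding.** For each $q$, start from $\hat\beta=0$ and $a=\delta_+$. We maintain two properties: $\hat\beta$ vanishes wherever $\beta$ does, and $\max_P|\hat\beta_P-\beta_P|\le a$.

Suppose $a>\varepsilon$. In each round where $q$ is a probe, let $e$ be $y-\sum_Pf_P\hat\beta_P$ clipped to $[-da,da]$. The other rounds have $u_P=0$ and contribute nothing. Set
$$\tilde\beta_P=\hat\beta_P+\langle u_Pe\rangle .$$
The true residual $e^*=\sum_Pf_P(\beta_P-\hat\beta_P)$ lies in $[-da,da]$. So $|e-e^*|$ is at most $2da$ in a bad round and at most $\varepsilon'$ otherwise. By (5.2),
$$|\tilde\beta_P-\beta_P|\le\frac{da}{12d}+\frac{3^k}p\big(\varepsilon'+2da\cdot4\alpha p\big)\le\frac a4 .$$
Obtain the new $\hat\beta$ by setting to zero every entry of $\tilde\beta$ of modulus at most $a/4$. Both properties now hold with $a/2$ in place of $a$.

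Repeat on the same data until $a\le\varepsilon$. For each string, output the estimate made at the first qubit of its support. Each iteration costs $O(n^kN)$ arithmetic operations over all qubits. ∎

**Result 5.2.** *Problem 1.1 can be solved within the time (1.3).*

*Proof.* The difference $\delta_P(s)-\delta_{P0}$ is the sum of a drift term, of modulus at most $F_{\max}s$, and a martingale $\mathcal M_s$ whose quadratic variation grows at rate at most $\sigma^2$. Itô's formula gives $\mathbb E\mathcal M_s^2\le\sigma^2s$ and
$$\mathbb E\mathcal M_s^4\le6\sigma^2\int_0^s\mathbb E\mathcal M_{s'}^2\,ds'\le3\sigma^4s^2 .$$
Hence $\|\delta_P(s)-\delta_{P0}\|_4\le F_{\max}s+2\sigma\sqrt s$ and $|\bar\delta_P(t)-\delta_{P0}|\le F_{\max}t/2$. Choose
$$t=c\,\min\Big\{\frac1{r\varepsilon},\ (r\sigma^2)^{-1/3},\ \frac\varepsilon{F_{\max}}\Big\},$$
where $c>0$ satisfies $c^2+2c^{3/2}\le1/(400d)$. Then (5.1) holds and the bias is at most $\varepsilon/2$. Apply Result 5.1 with precision $\varepsilon/2$. ∎

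## 6 Lower Bounds under Stochastic Evolution

### 6.1 A bound for adaptive protocols

Let $\gamma(s)$ be a continuous centred Gaussian process, and let $\ell$ be a centred variable that is jointly Gaussian with it. Either may be zero. Put
$$h(s)=\mathbb E[\ell\gamma(s)],\qquad v=\mathbb E\ell^2 .$$
Take independent copies $(\gamma_i,\ell_i)$, Hermitian operators $H_i$ of norm at most 1, and a continuous function $g:[0,\infty)\to[0,1]$. For $\theta\in\mathbb R^m$ consider
$$H_\theta(s)=\sum_{i=1}^m\Big(\theta_i\big(g(s)+h(s)\big)+\gamma_i(s)\Big)H_i .\tag{6.1}$$
We will absorb the part $\theta h$ of the signal into the law of the noise. Only the part $\theta g$ then acts coherently.

Throughout this section, $0<\eta\le1/3$, $L=\ln(m/\eta)$ and $A=C_1\varepsilon$, where $C_1$ is the absolute constant of Lemma 6.3.

**Proposition 6.1.** *Suppose an $r$-coherent protocol of total time $T$ estimates all coordinates of $\theta$ within $\varepsilon$, with probability at least $1-\eta$, for every $\theta\in[-A,A]^m$.*

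*(i) If $\int_0^\infty g\le\tau$ and $h=0$ on $[0,\tau/2]$, then $A^2T\,(9r\tau+v/\tau)\ge L$.*

*(ii) If $\ell=0$, then $2AT\ge L$.*

*Proof.* By refining outcomes, we may assume that each outcome of an instrument has a single Kraus operator. We first prove (i).

*One experiment.* Fix the outcomes of all earlier experiments. Let $x$ be a leaf of the current experiment, with total duration $t(x)$. Write $\varphi_x[\boldsymbol c]$ for the unnormalized final vector when the coefficient paths in the $r$ runs are $\boldsymbol c$. This vector is also defined for complex paths. The probability of the leaf is
$$p_\theta(x)=\mathbb E\big\|\varphi_x[\theta(g+h)+\boldsymbol\gamma]\big\|^2 .$$

Call a run *long* for $x$ if its final clock exceeds $\tau/2$. The number $n_x$ of long runs is at most $2t(x)/\tau$. On the used part of every other run, $h$ vanishes. For $\zeta\in\mathbb C^m$ define
$$\psi_x(\zeta)=\varphi_x[\zeta g+\boldsymbol\gamma]\ \prod_{\text{long runs}}\ \prod_{i=1}^m\exp\Big(\frac{\zeta_i\ell_i}2-\frac{\zeta_i^2v}4\Big),$$
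where each run has its own copies of the $\ell_i$.

We regard $\psi_x(\zeta)$ as an element of the Hilbert space of square-integrable random vectors. It is entire in $\zeta$. Indeed, the first factor is entire and is bounded by $\exp(t(x)\sum_i|\operatorname{Im}\zeta_i|)$ on every path, while the remaining factors have locally bounded moments of all orders.

Let $e_j$ be the $j$th coordinate vector. For real $\theta_j$ and $y$,
$$\Big|\exp\Big(\frac{(\theta_j+iy)\ell_j}2-\frac{(\theta_j+iy)^2v}4\Big)\Big|^2=e^{\theta_j\ell_j-\theta_j^2v/2}\,e^{y^2v/2}.$$
Applying the Cameron–Martin formula (Fact A.1) in each long run gives
$$\|\psi_x(\theta+iye_j)\|^2=e^{n_xy^2v/2}\ \mathbb E\big\|\varphi_x[\theta(g+h)+\boldsymbol\gamma+iy\,g\,e_j]\big\|^2 .\tag{6.2}$$
In particular, $\|\psi_x(\theta)\|^2=p_\theta(x)$.

Next we symmetrize in $y$. With complex conjugation in a fixed basis, put
$$\tilde\psi_x(\zeta)=\tfrac1{\sqrt2}\Big(\psi_x(\zeta)\oplus\overline{\psi_x(\bar\zeta)}\Big).$$
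This function is entire, and its squared norm at $\theta+iye_j$ is the average of (6.2) over $\pm y$. Apply Lemma 6.2 below on each trajectory and use $n_x\le2t(x)/\tau$. With $\Gamma=9r\tau+v/\tau$, we obtain
$$\sum_xe^{-y^2\Gamma t(x)}\|\tilde\psi_x(\theta+iye_j)\|^2\le1 .\tag{6.3}$$

*The whole protocol.* For a full transcript $\boldsymbol x=(x_1,x_2,\dots)$, let $\Psi_{\boldsymbol x}=\tilde\psi_{x_1}\otimes\tilde\psi_{x_2}\otimes\cdots$. Each factor belongs to the experiment selected by the preceding outcomes. For real $\theta$, the probability of $\boldsymbol x$ is $\|\Psi_{\boldsymbol x}(\theta)\|^2$.

Apply (6.3) repeatedly, from the last experiment back to the first. Every transcript has duration at most $T$, so
$$\sum_{\boldsymbol x}\|\Psi_{\boldsymbol x}(\theta+iye_j)\|^2\le e^{y^2\Gamma T}.$$
Lemma 6.3 with $V=A^2\Gamma T$ proves (i).

For (ii), there are no Gaussian factors. The perturbation $iygH_j$ increases a squared norm at relative rate at most $2|y|$. So (6.3) holds with the weight $e^{-2|y|t(x)}$, and Lemma 6.3 applies with $V=2AT$. ∎

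**Lemma 6.2.** *Suppose $\int_0^\infty g\le\tau$. Fix real coefficient paths $\boldsymbol c$, and let $\varphi_x^\pm=\varphi_x[\boldsymbol c\pm iy\,g\,e_j]$. Then*
$$\sum_xe^{-9y^2r\tau\,t(x)}\ \frac{\|\varphi_x^+\|^2+\|\varphi_x^-\|^2}2\le1 .$$

*Proof.* Follow both vectors $\varphi^\pm$ down the decision tree, and put
$$\Sigma=\frac{\varphi^++\varphi^-}2,\qquad D=\frac{\varphi^+-\varphi^-}2 .$$
Let $u$ be the integral of $g$ over all the evolution performed so far, summed over the runs. Then $u\le U:=r\tau$, and $u$ is at most the elapsed evolution time. With $\lambda=9y^2U$, define the potential
$$\Phi=e^{-\lambda u}\Big(\|\Sigma\|^2+\big(2-u/U\big)\|D\|^2\Big).$$

At the root, $\Phi=1$. At an instrument, the values of $\Phi$ at the children sum to its value at the parent. During an evolution step, $\dot u=g$ and
$$\dot\Sigma=-iH\Sigma+ygH_jD,\qquad\dot D=-iHD+ygH_j\Sigma,$$
where $H$ is Hermitian. Both $\|\Sigma\|^2$ and $\|D\|^2$ therefore have derivative $2yg\operatorname{Re}\langle\Sigma,H_jD\rangle$. Since $1\le2-u/U\le2$,
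$$\dot\Phi\le ge^{-\lambda u}\Big(6|y|\,\|\Sigma\|\,\|D\|-9y^2U\|\Sigma\|^2-\frac{\|D\|^2}U\Big)=-ge^{-\lambda u}\Big(3|y|\sqrt U\,\|\Sigma\|-\frac{\|D\|}{\sqrt U}\Big)^2\le0 .$$
The values of $\Phi$ at the leaves thus sum to at most 1. At a leaf $x$, we have $\Phi\ge e^{-\lambda t(x)}(\|\Sigma\|^2+\|D\|^2)$. The parallelogram law finishes the proof. ∎

**Lemma 6.3.** *There is an absolute constant $C_1$ such that the following holds with $A=C_1\varepsilon$. Let $\Psi_x$ be finitely many entire Hilbert-space-valued functions on $\mathbb C^m$. Suppose that for every real $\theta$, the numbers $\|\Psi_x(\theta)\|^2$ form a probability distribution, and*
$$\sum_x\|\Psi_x(\theta+iye_j)\|^2\le e^V\qquad(|y|\le A,\ 1\le j\le m).$$
*Suppose also that, for every $\theta\in[-A,A]^m$, an estimator $\hat\theta(x)$ is within $\varepsilon$ of $\theta$ in all coordinates with probability at least $1-\eta$. Then $V\ge L$.*

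*Proof.* Let $\rho$ be the centred Gaussian density on $\mathbb R^m$ with covariance $\frac{A^2}{8L}I$. Its mass outside $[-A,A]^m$ is at most $2me^{-4L}\le\eta^2/4$. The function $\sqrt\rho$ extends to an entire function, and
$$|\sqrt\rho(\theta+iye_j)|^2=\rho(\theta)\,e^{4Ly^2/A^2}.$$
Set $f_x=\sqrt\rho\,\Psi_x$. Then $f=(f_x)_x$ has $L^2$ norm 1 on $\mathbb R^m$.

*Concentration in frequency.* Each $f_x$ has Gaussian decay, uniformly under imaginary shifts $iye_j$ with $|y|\le A$. Shifting the contour shows that $f_x(\cdot+iye_j)$ has Fourier transform $e^{-y\xi_j}\hat f_x(\xi)$. By Plancherel's theorem,
$$\sum_x\int e^{\pm2A\xi_j}\|\hat f_x(\xi)\|^2\,d\xi\le e^{V+4L}.$$
Let $B=(V+8L)/(2A)$, and let $\mathsf Q$ be the projection onto frequencies in $[-B,B]^m$. Markov's inequality and a union bound give
$$\|(1-\mathsf Q)f\|^2\le2m\,e^{V+4L-2AB}=2me^{-4L}\le\eta^2/4 .$$

*Concentration in position.* Let $\Pi$ restrict each $f_x$ to the cube of radius $\varepsilon$ around $\hat\theta(x)$. Then $\|\Pi f\|^2$ is the success probability under the prior $\rho$. Hence $\|\Pi f\|^2\ge(1-\eta)(1-\eta^2/4)\ge(1-\eta)^2$.

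*Combining the two.* On each component, $\Pi\mathsf Q$ is a tensor product of $m$ one-dimensional operators. So $\|\Pi\mathsf Q\|=\lambda_0(B\varepsilon)^{m/2}$, with $\lambda_0$ as in Fact A.2. The triangle inequality gives
$$1-\eta\le\lambda_0(B\varepsilon)^{m/2}+\eta/2 .$$
Since $1-w\ge4^{-w}$ on $[0,1/2]$, it follows that $\lambda_0(B\varepsilon)\ge4^{-3\eta/m}\ge e^{-5\eta/m}$.

There is an absolute $c_1>0$ with $1-e^{-5w}\le w^{c_1}$ on $(0,1/3]$. This is because $\ln(1-e^{-5w})/\ln w$ is positive and continuous there, and tends to 1 as $w\to0$. Fact A.2 now yields
$$e^{-C_0B\varepsilon}\le1-\lambda_0(B\varepsilon)\le e^{-c_1L}.$$
Thus $B\varepsilon\ge c_1L/C_0$, and $V=2AB-8L\ge(2C_1c_1/C_0-8)L$. Take $C_1=9C_0/(2c_1)$. ∎

### 6.2 The optimal evolution time

**Result 6.4.** *Let $0<\eta\le1/3$ and $\varepsilon\le\delta_{\max}/C_1$. The least total evolution time of an $r$-coherent protocol for Problem 1.1 is*
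$$\Theta\!\left(\Big(\frac1\varepsilon+\frac{(\sigma/r)^{2/3}}{\varepsilon^2}+\frac{F_{\max}}{r\varepsilon^3}\Big)\log\frac n\eta\right).$$
*With $\log(m/\eta)$ in place of $\log(n/\eta)$, the lower bound holds for every fixed set of $m$ terms, even if $\mathcal P,\boldsymbol F,\boldsymbol G$ are known.*

*Proof.* The upper bound is Result 5.2. For the lower bound, let the $H_i$ be the strings in $\mathcal P$, and let $\boldsymbol\delta_0=\theta\in[-A,A]^m$. We use one SDE for each nonzero term of the formula.

1. *No noise.* Take $\boldsymbol F=\boldsymbol G=0$, so that $g=1$ and $\gamma=\ell=0$. Proposition 6.1(ii) gives $T\ge L/(2A)$. This is the Heisenberg bound; compare the bound $\Omega(\varepsilon^{-1}\log(1/\eta))$ of [HTFS23].

2. *Diffusion.* Take $\boldsymbol F=0$ and $\boldsymbol G=\sigma I$. Set
$$\tau=(r\sigma^2)^{-1/3},\qquad\gamma=\sigma W,\qquad\ell=\frac2{\sigma\tau}\big(W(\tau)-W(\tau/2)\big).$$
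Then $h$ vanishes on $[0,\tau/2]$, rises linearly, and equals 1 from time $\tau$ on. Also $v=2/(\sigma^2\tau)$, so $v/\tau=2r\tau$. With $g=1-h$, the family (6.1) is exactly this SEH. Proposition 6.1(i) gives
$$T\ge\frac L{11A^2r\tau}=\frac{(\sigma/r)^{2/3}L}{11A^2}.$$

3. *Drift.* Take $\boldsymbol G=0$ and $\tau=A/F_{\max}$. Let $F_P(\boldsymbol\delta,s)$ be $-\delta_P/\tau$, clipped to $[-F_{\max},F_{\max}]$. For $\theta\in[-A,A]^m$ the solution is $\theta e^{-s/\tau}$. This is (6.1) with $g(s)=e^{-s/\tau}$ and $\gamma=\ell=0$. Proposition 6.1(i) gives $T\ge F_{\max}L/(9rA^3)$.

The largest of these bounds is at least a third of their sum. Choosing $\mathcal P=\{Z_1,\dots,Z_n\}$ gives $m=n$. ∎

**Result 6.5.** *Replace the SDE in Problem 1.1 by $\boldsymbol\delta(s)=\boldsymbol\delta_0+\boldsymbol G\boldsymbol B(s)$. Here $\boldsymbol G$ is constant with row norms at most $\sigma$, and the components of $\boldsymbol B$ are independent fractional Brownian motions with a known Hurst index $\mathsf H\in(0,1)$. For $\eta,\varepsilon$ as in Result 6.4, the optimal time is*
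$$\Theta_{\mathsf H}\!\left(\Big(\frac1\varepsilon+\frac{(r\sigma^2)^{1/(2+2\mathsf H)}}{r\varepsilon^2}\Big)\log\frac n\eta\right).$$

*Proof.* Put $\tau=(r\sigma^2)^{-1/(2+2\mathsf H)}$. The noise is centred, and its $L^4$ norm at time $s$ is at most $3^{1/4}\sigma s^{\mathsf H}$. Result 5.1 with $t=c\min\{1/(r\varepsilon),\tau\}$, for a small constant $c$, gives the upper bound.

For the lower bound, the first term follows as before. For the second, take $\boldsymbol G=\sigma I$. Fix a smooth nondecreasing function $h_0$ that is 0 up to $1/2$ and 1 from 1 on. The spectral representation of fractional Brownian motion and Fourier inversion give
$$\mathbb E\Big(\sum_la_lB(s_l)\Big)^2=c_{\mathsf H}\int\Big|\sum_la_l(e^{i\xi s_l}-1)\Big|^2\frac{d\xi}{|\xi|^{1+2\mathsf H}},\qquad h_0(s)=\frac1{\sqrt{2\pi}}\int\widehat{h_0'}(\xi)\,\frac{e^{i\xi s}-1}{i\xi}\,d\xi .$$
The integral $\int|\widehat{h_0'}|^2|\xi|^{2\mathsf H-1}d\xi$ is finite. By Cauchy–Schwarz, $B(s)\mapsto h_0(s)$ therefore extends to a bounded linear functional on the closed linear span of the $B(s)$. The Riesz representation theorem gives a variable $\ell_0$ in that span with $\mathbb E[\ell_0B(s)]=h_0(s)$.

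By self-similarity, for $\gamma=\sigma B$ there is an $\ell$ with $h(s)=h_0(s/\tau)$ and $v=O_{\mathsf H}(\sigma^{-2}\tau^{-2\mathsf H})$. Thus $v/\tau=O_{\mathsf H}(r\tau)$. Proposition 6.1(i) with $g=1-h$ gives $T=\Omega_{\mathsf H}(L/(r\tau\varepsilon^2))$. ∎

**Remark 6.6.** The diffusion case of Result 6.4, applied to a single parameter, has two further consequences.

1. In the problem of [KR26], let one row of $\boldsymbol G$ have all entries $G_{\max}$, and set all other rows and their initial coefficients to zero. For $r=1$ we get
$$T=\Omega\big((\chi G_{\max}^2)^{1/3}\varepsilon^{-2}\log(1/\eta)\big).$$
So their sufficient condition $\chi G_{\max}^2\lesssim\varepsilon^3$ for $T=O(1/\varepsilon)$ is also necessary, at fixed locality, system size and confidence.

2. Consider $N$ spins with Hamiltonian $(b+\sigma W(s))J_z$, where $J_z=\frac12\sum_qZ_q$. Take $H_1=2J_z/N$ and rescale $\sigma$ and $\varepsilon$ by $N/2$. For $r=1$, estimating $b$ requires $T=\Omega(\sigma^{2/3}N^{-4/3}\varepsilon^{-2})$ under arbitrary adaptive control. This is the scaling found without control in [RPV26], whose authors expected that control would not improve it. Our bound confirms that expectation for Brownian noise, in the worst-case sense used here.

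## A Gaussian Shifts and Band-limited Functions

**Fact A.1 (Cameron–Martin; see [Jan97, Chapter 14]).** Let $\gamma$ be a continuous process and $\ell$ a random variable, jointly Gaussian and centred. Put $h(s)=\mathbb E[\ell\gamma(s)]$ and $v=\mathbb E\ell^2$. For every real $\theta$ and every bounded measurable functional $\mathcal F$ of the path,
$$\mathbb E\,\mathcal F(\gamma+\theta h)=\mathbb E\big[\mathcal F(\gamma)\,e^{\theta\ell-\theta^2v/2}\big].$$

**Fact A.2 ([SP61, Fuc64]).** Consider functions in $L^2(\mathbb R)$ with Fourier support in $[-B,B]$. The largest fraction of their squared norm that can lie in an interval of radius $\varepsilon$ is $\lambda_0(B\varepsilon)$. Here $\lambda_0(c)$ is the top eigenvalue of the kernel $\sin(c(x-x'))/(\pi(x-x'))$ on $[-1,1]$. It is nondecreasing in $c$, strictly less than 1, and at most the trace $2c/\pi$. Moreover,
$$1-\lambda_0(c)=(1+o(1))\,4\sqrt{\pi c}\,e^{-2c}\qquad(c\to\infty).$$

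Consequently there is an absolute constant $C_0$ with $1-\lambda_0(c)\ge e^{-C_0c}$ for all $c>0$. This follows from the trace bound for small $c$, from the asymptotic formula for large $c$, and from monotonicity and $\lambda_0<1$ in between.
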